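# A dimension barrier for diffusion models on approximate Gaussian mixtures, and how to cross it

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DDPM sampler needs an essentially dimension-free number of steps when its target lies within total variation (TV) distance $\varepsilon$ of an isotropic Gaussian mixture. Existing guarantees, however, require $\varepsilon\ll1/d$. This paper asks how far that requirement can be relaxed. For every deterministic $T$-step schedule, we construct a target within $\widetilde O(\sqrt T\,d^{-1/6})$ of a single standard Gaussian on which the trajectory of DDPM, run with exact scores, is asymptotically singular to the true reverse process. The perturbation is a spin glass tuned to be nearly critical at one step of the schedule. Consequently, no analysis that compares trajectories can remove the polynomial dependence on $d$. We then cross this barrier by a different argument: the output of the unmodified sampler tolerates $\varepsilon$ up to about $d^{-1/12}$. Between the two scales, DDPM can return an accurate sample along a trajectory whose law is entirely wrong.

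## 1 Introduction

Diffusion samplers often succeed with far fewer steps than the dimension $d$ of the data. Li, Cai and Wei (2025) explained this for targets near a Gaussian mixture model (GMM)
$$q=\sum_{k=1}^K\pi_k\,\mathcal N(\mu_k,I_d).\tag{1}$$
They showed that if the target $p$ obeys $\mathsf{TV}(p,q)\le\varepsilon$, then $T$ steps of DDPM (Ho et al., 2020) have TV error
$$\widetilde O\big(1/T+\varepsilon_{\mathsf{score}}+\sqrt{d\varepsilon}\big),\tag{2}$$
where $\varepsilon_{\mathsf{score}}$ is the score estimation error. The dimension survives in the last term, which is vacuous once a $1/d$ fraction of the data departs from the model.

### 1.1 Diffusion models and trajectory comparisons

The standard way to handle inexact scores, going back to Chen et al. (2023), compares the laws of two entire trajectories. The proof of (2) follows this route, treating the gap between the scores of $p$ and $q$ as an additional mean-square score error.

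One might suspect that $d$ enters only because a mean square overweights rare events. The score gap can be large where the perturbation dominates, but that region has probability $O(\varepsilon)$ and can be discarded. This leads to our question:

> *Can a perturbation of vanishing mass disturb DDPM on typical samples, and if so, is the output affected?*

### 1.2 Our contributions in brief

We answer the first part with an explicit example and the second with a new upper bound. For $T\to\infty$ with $T=d^{o(1)}$, and ignoring factors $d^{o(1)}$, the picture near a Gaussian is as follows.

| Perturbation | Conclusion | Reference |
|---|---|---|
| $\varepsilon\ll d^{-1}$ | the output is accurate | Li, Cai and Wei (2025) |
| $\varepsilon\ll d^{-1/4}$ | the trajectory is accurate | Proposition 1 |
| $d^{-1/6}\ll\varepsilon\ll1$ | the trajectory can have TV error $1-o(1)$ | Theorem 1 |
| $\varepsilon\ll d^{-1/12}$ | the output is accurate | Theorem 2 |

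Theorem 2 covers general mixtures and estimated scores. Our lower bound concerns trajectories. Whether the output error must depend on $d$ at all remains open.

### 1.3 Other related works

**Stability of scores.** Jiang and Zhang (2009) and Saha and Guntuboyina (2020) bound mean-square score gaps between Gaussian convolutions by their Hellinger distance. Giapitzakis et al. (2026) go beyond path-space analyses for a different problem, the accumulation of estimation error over time. Our example has no estimation error.

**Weak-type inequalities.** The Euclidean and Gaussian Riesz transforms are of weak type $(1,1)$ with dimension-free constants; see Gutiérrez and Manfredi (2026), who build on work of Ouyang, Spector and Stockdale. Our construction shows that this fails, by a power of $d$, for the gradient of the Ornstein–Uhlenbeck semigroup at a fixed time.

**Sources of our tools.** The example is a planted version of the dilute spin glass of Viana and Bray (1985). Its analysis uses the second moment method and a linear estimator in the spirit of Evans et al. (2000). Amplifying a weak-type counterexample by averaging random copies goes back to Stein (1961). Log-semiconvexity of smoothed densities is used as in Eldan and Lee (2018), and our killing argument is that of Li and Yan (2024).

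### 1.4 Notation

We write $\gamma=\mathcal N(0,I_d)$ and let $G,G'$ be independent samples from it. The norm $\|\cdot\|$ is Euclidean, and $\mathbb E[\xi;E]=\mathbb E[\xi\mathbf 1_E]$. Constants hidden in $\lesssim$ depend only on $c_0,c_1,c_R$ below, and $\widetilde O$ also hides logarithms. Throughout,
$$\Gamma_d=\frac{d^{1/6}}{\log^{5/3}d},\qquad \ell=\log(e^2/\varepsilon).$$

## 2 Preliminaries for diffusion models

The forward process starts at $X_0\sim p$ and evolves by $X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{1-\alpha_t}\,G_t$, with independent $G_t\sim\gamma$. Put $\bar\alpha_t=\prod_{s\le t}\alpha_s$ and $\tau_t=1-\bar\alpha_t$. Let $p_t$ be the density of $X_t$ and $s_t^\star=\nabla\log p_t$ its score. Define $q_t$ likewise from $q$.

**The sampler.** Given score estimates $s_t$, DDPM draws $Y_T\sim\gamma$ and iterates
$$Y_{t-1}=\frac{Y_t+(1-\alpha_t)s_t(Y_t)}{\sqrt{\alpha_t}}+\sqrt{1-\alpha_t}\,Z_t,\qquad t=T,\dots,2,\tag{3}$$
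with independent $Z_t\sim\gamma$. Its output is $Y_1$. The two trajectories of interest are $\mathbf Y=(Y_T,\dots,Y_1)$ and $\mathbf X=(X_T,\dots,X_1)$. They have the same law when $p=\gamma$ and the scores are exact.

**The schedule.** Our upper bounds use the schedule of Li, Cai and Wei (2025):
$$\bar\alpha_T=T^{-c_0},\qquad \bar\alpha_{t-1}=\bar\alpha_t+h\bar\alpha_t(1-\bar\alpha_t),\qquad h=\frac{c_1\log T}{T}.\tag{4}$$
Here $c_0\ge2c_R+2$, $c_1>4c_0$, and $T$ is large enough that $h\le1/4$. It satisfies $(1-\alpha_t)/\alpha_t=h\tau_t$ for $t\ge2$. By their Lemma 1, it also satisfies $1-\alpha_1\le T^{-c_1/4}$.

## 3 Main results

We keep the two assumptions behind (2).

**Assumption 1.** For some mixture (1) with $\max_k\|\mu_k\|\le T^{c_R}$, we have $\mathsf{TV}(p,q)\le\varepsilon$, where $0<\varepsilon\le1/2$.

**Assumption 2.** The estimates obey $\frac1T\sum_t\mathbb E\|s_t(X_t)-s_t^\star(X_t)\|^2\le\varepsilon_{\mathsf{score}}^2$.

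**A lower bound for trajectories.** Our example meets both assumptions in their simplest form: $q=\gamma$ and $\varepsilon_{\mathsf{score}}=0$.

**Theorem 1.** *There are absolute constants $c,d_0>0$ such that the following holds for all $d\ge d_0$, all $\varepsilon,\delta\in(0,1/2]$, and every deterministic schedule.*

*(a) For each step $t$ there is a target $p\ge(1-\varepsilon)\gamma$, with $p/\gamma$ a trigonometric polynomial, such that*
$$\gamma\Big\{x:\ \|s_t^\star(x)+x\|\ge c\,\delta^2\sqrt{\bar\alpha_t}\;\varepsilon\,\Gamma_d\Big\}\ge1-\delta-\varepsilon .$$

*(b) If $\bar\alpha_1-\bar\alpha_T\ge1/2$, then for one of these targets DDPM with exact scores satisfies*
$$\mathsf{TV}(\mathbf X,\mathbf Y)\ge1-\delta-2\varepsilon-2\exp\big(-c\,\delta^4\varepsilon^2\Gamma_d^2/T\big).$$
*The same bound holds with $\mathbf X$ replaced by the trajectory for the target $\gamma$.*

Part (a) places the large score gap at almost all points, so discarding rare events cannot remove it. By part (b), an accurate trajectory requires at least about $\varepsilon^2d^{1/3}$ steps, up to logarithms. The exponent $1/6$ cannot be raised above $1/4$:

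**Proposition 1.** *If $\mathsf{TV}(p,\gamma)\le\varepsilon\le1/2$, then DDPM with exact scores and schedule (4) satisfies* $\mathsf{TV}(\mathbf X,\mathbf Y)\lesssim T\varepsilon\,(1+\ell^{3/2}h^{1/2}d^{1/4})$.

**Convergence beyond the barrier.** The output is provably more robust than the trajectory.

**Theorem 2.** *Under Assumptions 1–2, the sampler (3) with schedule (4) satisfies*
$$\mathsf{TV}(X_0,Y_1)\lesssim\frac{\log^2(2K)\log^2T}{T}+\varepsilon_{\mathsf{score}}\sqrt{\log T}+T\varepsilon\sqrt\ell\,\big(1+h^{1/6}d^{1/12}\big).$$

Applying both theorems with $\varepsilon=d^{-1/8}$ and $\delta=1/\log d$ gives a complete separation.

**Corollary 1.** *Let $T\to\infty$ with $T\le d^{1/25}$, and use schedule (4). There are targets with $\mathsf{TV}(p,\gamma)\le d^{-1/8}$ for which DDPM with exact scores has*
$$\mathsf{TV}(\mathbf X,\mathbf Y)\to1\qquad\text{and}\qquad\mathsf{TV}(X_0,Y_1)\to0 .$$

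**Remark 1.** Li, Cai and Wei set a score to zero when its norm exceeds $b_t=C\sqrt{d\log(dT)/\tau_t}$. This makes no difference here. Tweedie's formula and Jensen's inequality give $\mathbb E\exp(\tau_t\|s_t^\star(X_t)\|^2/4)\le2^{d/2}$. Hence $\mathbb E[\tau_t\|s_t^\star\|^2;\|s_t^\star\|>b_t/2]\le(dT)^{-3}$ for large $C$. Where $\|s_t^\star\|\le b_t/2$, truncation cannot increase the estimation error. So Theorem 1(b) loses at most $\varepsilon+(dT)^{-3}$, and Theorem 2 is unchanged, since its proof uses only $\tau_t$-weighted errors.

**Intuition for the two results.** The example needs a likelihood ratio of moderate size with a large gradient. In a spin glass at distance $1/R$ from criticality, cycles of length $j$ contribute about $e^{-j/R}/j$ to the variance of the log-likelihood ratio. They contribute $j$ times as much to its squared gradient. The variance is therefore about $\log R$, while the squared gradient is about $R$. On a sparse graph with $d$ edges, this persists up to $R\approx d^{1/3}$.

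The resulting displacement is obvious to an observer who sees both $Y_t$ and $Y_{t-1}$. An observer who sees only $Y_{t-1}$ does not know its direction. Theorem 2 shows that the injected noise conceals it from this second observer.

**Comparisons to prior literature.** To reach accuracy $\delta$ in $\widetilde O(1/\delta)$ steps, (2) needs $\varepsilon\lesssim\delta^2/d$, whereas Theorem 2 needs only $\varepsilon\lesssim\delta^2/d^{1/12}$, both up to logarithms. Aghapour and Bayraktar (2026, Theorem H.1) replace the dependence on $K$ by an information quantity, but their approximation term is still of order $\sqrt{d\varepsilon}$. We know of no earlier improvement of this term and no earlier polynomial lower bound of the kind in Theorem 1. For $q=\gamma$, the proof of (2) bounds the KL divergence between whole trajectories. Corollary 1 shows that no refinement of such a comparison can prove Theorem 2.

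## 4 Analysis

Steps 1–2 prove Theorem 1, and Steps 3–4 prove the upper bounds. The lemmas are proved in Appendix A.

### 4.1 Preliminaries

**A nearly critical spin glass.** Fix $a\in[0.3,0.5]$ and a large integer $n$, and put
$$R=\Big\lfloor\Big(\frac{n}{192\log n}\Big)^{1/3}\Big\rfloor,\qquad b=\frac{1-1/R}{n}.$$
Place an independent $\mathrm{Poisson}(b/a^2)$ number of edges on each ordered pair in $[n]^2$, loops included. For an edge $e$ on $(i,j)$, write $\sigma_e=\sigma_i\sigma_j$. Given one angle $y_e$ per edge, define
$$\mathcal Z_a(y)=2^{-n}\sum_{\sigma\in\{\pm1\}^n}\prod_e(1+a\sigma_e\cos y_e).$$
Let $\mathbb Q$ be the law of this graph together with independent uniform angles.

**Lemma 1.** *There is $A\in[1,n^2]$ such that $A\cdot\mathbb Q\{\|\nabla\mathcal Z_a\|>A\}\gtrsim\Gamma_n$.*

**Exact mixtures.** Let $\mathsf K_t^p$ and $\mathsf K_t^q$ be the kernels of (3) with the exact scores of $p$ and $q$. The mixture $q_t$ has means $m_k=\sqrt{\bar\alpha_t}\mu_k$.

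**Lemma 2.** *(i) If $k\sim\pi$ and $X=m_k+sG$, then $\mathbb E\|m_k-\mathbb E[m_k\mid X]\|^4\lesssim s^4\log^2(2K)$.*

*(ii) Under (4), $\mathsf{TV}(q_t\mathsf K_t^q,q_{t-1})\lesssim h^2\log^2(2K)$.*

**Splitting the perturbation.** If $p=q$, Step 3 is unnecessary, so assume $p\ne q$. Write $p-q=\nu_1-\nu_2$, where
$$\nu_1=2(p-q)_++(p-q)_-,\qquad\nu_2=(p-q)_++2(p-q)_- .$$
Let $r_i$ be the density obtained by running $\nu_i$ forward to step $t$, and put $F_i=r_i/q_t$. For a finite measure $\nu$, let $\mathbb E_\nu$ denote integration with $X_0\sim\nu$, without normalizing. Functions on $\mathbb R^d$ are evaluated at $X_t$ unless stated otherwise. Then
$$f:=p_t/q_t=1+F_1-F_2,\qquad F_i\le2F_j,\qquad\mathbb E_qF_i\le3\varepsilon .\tag{5}$$
By Hölder's inequality, every random variable $\xi$ satisfies
$$\mathbb E_q[(F_i\wedge1)|\xi|]\le(3\varepsilon)^{1-1/\ell}\|\xi\|_{L^\ell}\lesssim\varepsilon\|\xi\|_{L^\ell}.\tag{6}$$

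**Lemma 3.** *For $\lambda\in(0,1]$, we have $\mathbb E_q[\|\nabla F_i\|^2;F_i\le\lambda]\lesssim\lambda\varepsilon\ell\sqrt d/\tau_t$.*

**Two Gaussian estimates.** The first bounds a derivative of a smoothed test function by a seminorm whose Gaussian mean does not involve $d$. The second controls any seminorm of a gradient on a sublevel set.

**Lemma 4.** *Let $\psi:\mathbb R^d\to[0,1]$ be measurable, $u(z)=\mathbb E\psi(z+G)$, and $D\ge1$. For each $w\in\mathbb R^d$ there are a number $\Xi(w)\ge0$ and a seminorm $\mathsf N_w\le3\|\cdot\|$ such that*
$$|\langle w,\nabla u(z)\rangle|\le\Xi(w)+\mathsf N_w(z)\qquad\text{for all }\|z\|\le D .$$
*Moreover, $\mathbb E e^{\Xi(G)^2/4}\le\sqrt2$, and $\mathbb E\,\mathsf N_w(G)\le13D$ for every $w$.*

**Lemma 5.** *Let $H>0$ be smooth. Let $v$ be a smooth vector field with symmetric Jacobian $\nabla v\succeq-I_d$, such that $\nabla\log H-v$ is bounded. For every seminorm $\mathsf N$ and every $\lambda>0$, with all functions evaluated at $G$,*
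$$\mathbb E[\mathsf N(\nabla H);H<\lambda]\le\mathbb E\big[(H\wedge\lambda)\big(\mathsf N(G)+2\,\mathbb E\mathsf N(G)\big)\big]+2\,\mathbb E[H\,\mathsf N(\nabla\log H-v);H<\lambda].$$

### 4.2 Step 1: Constructing the target

Fix $t$, and take $a=\frac12e^{-\tau_t/2}\in[0.3,0.5]$ and $n=\lfloor d/24\rfloor$. Draw the graph of Section 4.1. Its expected number of edges is at most $d/2$. If it has more than $d$ edges, which happens with probability $e^{-\Omega(d)}$, delete them all.

Assign distinct coordinates $x_e$ of $\mathbb R^d$ to the edges, and draw independent uniform phases $\varphi_e$. On this graph, define
$$g^{(1)}(x)=\mathcal Z_{1/2}\big((x_e+\varphi_e)_e\big)>0 .$$
Averaging over the phases gives $\mathbb Eg^{(1)}(x)=1$.

The forward process maps the measure $g\gamma$ to $(Pg)\gamma$, where $Pg(x)=\mathbb Eg(\sqrt{\bar\alpha_t}x+\sqrt{\tau_t}G)$. Since $\mathcal Z_{1/2}$ is multilinear in the cosines,
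$$Pg^{(1)}(x)=\mathcal Z_a\big((\sqrt{\bar\alpha_t}\,x_e+\varphi_e)_e\big).$$
For every fixed $x$, these angles are independent and uniform. Negating them negates the gradient, so $\nabla Pg^{(1)}(x)$ is a symmetric random vector. By Lemma 1, its norm exceeds $\sqrt{\bar\alpha_t}A$ with a probability $\rho\gtrsim\Gamma_d/A$ that does not depend on $x$. The deletion event is negligible because $A\le n^2$.

Let $g$ be the average of $N=\lceil M/\rho\rceil$ independent copies of $g^{(1)}$, where $M=C/\delta^2$ and $C$ is a large constant. Fix $x$. By Chebyshev's inequality, with probability at least $1-4/M$, at least $M/2$ of the $N$ gradients have norm above $\sqrt{\bar\alpha_t}A$.

Kleitman's theorem (1970) states that if $j$ vectors have norm at least $r$, then their sum with independent uniform signs lies in any given open ball of radius $r$ with probability at most $2^{-j}\binom{j}{\lfloor j/2\rfloor}\le j^{-1/2}$. By symmetry we may attach such signs to the gradients. Therefore
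$$\|\nabla Pg(x)\|\ge\sqrt{\bar\alpha_t}\,A/N\gtrsim\delta^2\sqrt{\bar\alpha_t}\,\Gamma_d,\tag{7}$$
except with probability $4/M+\sqrt{2/M}\le\delta/3$.

By Fubini's theorem and two applications of Markov's inequality, some realization of $g$ has $\int g\,d\gamma\le3$ and satisfies (7) outside a set of $\gamma$-measure $\delta$. In particular, the weak $(1,1)$ norm of $\nabla P$ is at least a constant times $\sqrt{\bar\alpha_t}\,\Gamma_d$.

Take $p\propto(1+\varepsilon g/3)\gamma$. The normalizing constant is at most $1+\varepsilon$, so $p\ge(1-\varepsilon)\gamma$. Moreover,
$$s_t^\star(x)+x=\frac{(\varepsilon/3)\nabla Pg(x)}{1+(\varepsilon/3)Pg(x)},$$
and the denominator is at most $2$ outside a set of $\gamma$-measure $\varepsilon$. This proves Theorem 1(a).

### 4.3 Step 2: Separating the trajectories

Choose $t\ge2$ with $\bar\alpha_{t-1}-\bar\alpha_t\ge1/(2T)$, and use the target from Step 1. For a trajectory $(x_T,\dots,x_1)$, define
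$$\iota=\frac{x_{t-1}-\sqrt{\alpha_t}\,x_t}{\sqrt{1-\alpha_t}},\qquad\theta=\sqrt{\frac{1-\alpha_t}{\alpha_t}}\,\big(s_t^\star(x_t)+x_t\big).$$
Given $x_t$, the law of $\iota$ is $\mathcal N(\theta,I_d)$ under DDPM. Under the trajectory for $\gamma$, it is $\mathcal N(0,I_d)$, and $x_t\sim\gamma$.

We have $\bar\alpha_t(1-\alpha_t)/\alpha_t=\bar\alpha_{t-1}-\bar\alpha_t$. So part (a) provides a number $B$ with $B^2\gtrsim\delta^4\varepsilon^2\Gamma_d^2/T$ and $\gamma\{\|\theta\|\ge B\}\ge1-\delta-\varepsilon$. Consider the event
$$\big\{\|\theta\|\ge B,\ \langle\iota,\theta\rangle\le\|\theta\|^2/2\big\}.$$
Its probability is at most $e^{-B^2/8}$ under DDPM and at least $1-\delta-\varepsilon-e^{-B^2/8}$ under the trajectory for $\gamma$. By data processing, the latter trajectory is within $\varepsilon$ of $\mathbf X$. This proves Theorem 1(b). ∎

### 4.4 Step 3: Bounding the effect of one update

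From now on, use schedule (4), fix $t\ge2$, and put $\Upsilon=h\ell\sqrt d$. We claim that
$$\mathsf{TV}(q_t\mathsf K_t^p,\,q_t\mathsf K_t^q)\lesssim\varepsilon\big(\sqrt\ell+\Upsilon^{1/6}\big)+h^2\log^2(2K).\tag{8}$$

**Splitting the injected noise.** Write $X=X_t$ and $\beta=1-\alpha_t$, and define
$$W=\sqrt{\alpha_t}X+\sqrt{\beta/2}\,G,\qquad\eta=\sqrt{2h\tau_t}.$$
An update from $X$ with score $s$ can be realized as $W+\sqrt{\beta/2}\,\big(\eta(X+s(X))+G'\big)$.

Under $q$, let $m(X)=\mathbb E[m_k\mid X]=X+\nabla\log q_t(X)$ and $\bar m(W)=\mathbb E[m_k\mid W]$. Set
$$\zeta=\eta\big(m(X)-\bar m(W)\big),\qquad\kappa=\eta\nabla\log f(X).$$
Applying Lemma 2(i) to $X$ and to $W/\sqrt{\alpha_t}$ gives
$$\mathcal E:=\mathbb E_q\|\zeta\|^4\lesssim h^2\log^2(2K).$$
For a test function $\psi:\mathbb R^d\to[0,1]$, let
$$u_W(z)=\mathbb E_{G'}\,\psi\big(W+\sqrt{\beta/2}\,(\eta\bar m(W)+z+G')\big).$$
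To prove (8), it suffices to bound $|\mathbb E_q[u_W(\zeta+\kappa)-u_W(\zeta)]|$ uniformly in $\psi$.

**Removing an exceptional event.** Let $\lambda\le1/2$. If $F_1,F_2<\lambda$, then $f\ge1/2$. Hence (5) and Lemma 3 give, for every $y>0$,
$$\mathbb P_q\{F_1\vee F_2\ge\lambda\ \text{ or }\ \|\kappa\|>y\}\lesssim\varepsilon/\lambda+\lambda\varepsilon\Upsilon/y^2 .\tag{9}$$
Choose $\lambda=\min\{1/2,\Upsilon^{-1/6}\}$ and $D=\lambda^{-2}$, and let
$$\mathcal G=\{F_1\vee F_2<\lambda,\ \|\zeta\|\le1,\ \|\kappa\|\le D-1\}.$$
Then $\mathbb P_q(\mathcal G^c)\lesssim\varepsilon/\lambda+\mathcal E$. The contribution of $\mathcal G$ equals $\eta\,\mathbb E_q\langle\nabla F_1-\nabla F_2,\Theta\rangle$, where
$$\Theta=\frac{\mathbf 1_{\mathcal G}}{f(X)}\int_0^1\nabla u_W(\zeta+s\kappa)\,ds$$
is a bounded function of $(X,W)$.

**Replacing the gradient by Gaussian noise.** For every initial measure $\nu$, the law of $X$ given $(X_0,W)$ is Gaussian with covariance $I_d/L$, where $L=1/\tau_t+2/(h\tau_t)$. Note that $4\le\eta^2L\le5$. We may therefore write
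$$X=\mathbb E[X\mid X_0,W]+\frac{B_1+B_2}{\sqrt{2L}},$$
with $B_1,B_2\sim\gamma$ independent of each other and of $(X_0,W)$.

By Tweedie's formula, the score of the conditional law of $X$ given $W$ is $-\sqrt{2L}\,\mathbb E_\nu[B_1\mid X,W]$. The conditional scores for $\nu_i$ and $q$ differ by $\nabla\log F_i$, because the likelihood of $W$ cancels. Also, the law of $(X,W)$ under $\nu_i$ has density $F_i(X)$ with respect to its law under $q$. Thus
$$\eta\,\mathbb E_q\langle\nabla F_i,\Theta\rangle=\eta\sqrt{2L}\,\Big(\mathbb E_q[F_i\langle B_1,\Theta\rangle]-\mathbb E_{\nu_i}\langle B_1,\Theta\rangle\Big).\tag{10}$$

Apply Lemma 4 to $u_W$ with $w=B_1$. This yields a number $\Xi$ and a seminorm $\mathsf N$, both depending only on $(W,B_1)$, such that
$$|\langle B_1,\Theta\rangle|\lesssim\mathbf 1_{\mathcal G}\Big(1+\Xi+\sum_{j=1}^2\mathsf N(\eta\nabla F_j)\Big).\tag{11}$$
Since $B_1$ is independent of $W$, the variable $\Xi$ is sub-Gaussian. By (6), the terms $1+\Xi$ contribute $O(\varepsilon\sqrt\ell)$ to (10).

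**Using the remaining noise.** Condition on $(X_0,W,B_1)$. This fixes $\mathsf N$ and leaves $B_2$ standard Gaussian. Apply Lemma 5 in the variable $B_2$, with
$$H=F_j(X),\qquad v=\frac{\nabla\log r_j(X)+X-\bar m(W)}{\sqrt{2L}} .$$
As $r_j$ is a Gaussian convolution, $\nabla^2\log r_j\succeq-I_d/\tau_t$, so the Jacobian of $v$ is at least $-I_d$. The difference $\nabla_{B_2}\log H-v=-\zeta/(\eta\sqrt{2L})$ is bounded. For $\nu\in\{q,\nu_i\}$, we obtain
$$\mathbb E_\nu[\mathsf N(\eta\nabla F_j);F_j<\lambda]\lesssim\mathbb E_\nu[(F_j\wedge\lambda)(\mathsf N(B_2)+D)]+\mathbb E_\nu[F_j\|\zeta\|;F_j<\lambda].\tag{12}$$

On $\{F_j<\lambda\}$, both $F_1$ and $F_2$ are at most $1$ by (5). Since $\|\zeta\|\le1+\|\zeta\|^4$, the last term of (12) is $O(\varepsilon+\mathcal E)$ for either choice of $\nu$. The first term is bounded as follows.

- For $\nu=\nu_i$, it is $O(\varepsilon\lambda D)$, because $\nu_i$ has mass at most $3\varepsilon$.
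- For $\nu=q$, it is $O(\varepsilon(D+\sqrt\ell))$, by (6) and Gaussian concentration for the $3$-Lipschitz function $\mathsf N$. In (10), this case carries the additional factor $F_i\mathbf 1_{\mathcal G}\le\lambda$.

Hence (10) is $O(\varepsilon\sqrt\ell+\varepsilon\lambda D+\mathcal E)$ in absolute value. Since $\lambda D=1/\lambda\le2+\Upsilon^{1/6}$, the claim (8) follows.

### 4.5 Step 4: Summing the errors

Let $e_t=\mathsf{TV}(p_t\mathsf K_t^p,p_{t-1})$. Since $\mathsf{TV}(p_t,q_t)\le\varepsilon$ for all $t$, Lemma 2(ii) and (8) give
$$e_t\lesssim h^2\log^2(2K)+\varepsilon\sqrt\ell\,(1+h^{1/6}d^{1/12}).\tag{13}$$

Run two chains from $p_T$, one with exact scores and one with estimated scores. When either chain arrives at $y$ at time $t-1$, keep it with probability $1\wedge\frac{p_{t-1}(y)}{(p_t\mathsf K_t^p)(y)}$, and otherwise send it to an absorbing state. By induction, the surviving density of the exact chain at time $t$ is at most $p_t$. Its total killed mass is therefore at most $\sum_te_t$.

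By the chain rule and data processing, the KL divergence from the killed exact chain to the killed estimated chain is at most
$$\sum_{t=2}^T\frac{h\tau_t}{2}\,\mathbb E\|s_t(X_t)-s_t^\star(X_t)\|^2\lesssim\varepsilon_{\mathsf{score}}^2\log T .$$
By Pinsker's inequality, their surviving laws at time $1$ share mass at least $1-\sum_te_t-O(\varepsilon_{\mathsf{score}}\sqrt{\log T})$. The first surviving law is dominated by $p_1$. The second is dominated by the output law of the sampler started from $p_T$. Consequently,
$$\mathsf{TV}(X_0,Y_1)\lesssim\mathsf{TV}(p_T,\gamma)+\mathsf{TV}(p_1,p)+\sum_te_t+\varepsilon_{\mathsf{score}}\sqrt{\log T}.$$
Comparing with $q$ component by component, the first two terms sum to at most
$$3\varepsilon+\big(\sqrt{\bar\alpha_T}+1-\alpha_1\big)T^{c_R}\le3\varepsilon+2/T.$$
Together with (13), this proves Theorem 2. ∎

For Proposition 1, take $q=\gamma$. Choosing $\lambda=\min\{1/2,y/\sqrt\Upsilon\}$ in (9) gives $\mathbb P_q\{\|\kappa\|>y\}\lesssim\varepsilon(1+\sqrt\Upsilon/y)$. Integrating over $y\in[\varepsilon,1]$ yields
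$$\mathbb E_q[1\wedge\|\kappa\|]\lesssim\varepsilon(1+\ell\sqrt\Upsilon).$$
At each point, the kernels $\mathsf K_t^p$ and $\mathsf K_t^q$ are within $1\wedge\|\kappa\|$ in TV. Couple $\mathbf Y$ step by step to the trajectory for $\gamma$, which is within $\varepsilon$ of $\mathbf X$. Summing the failure probabilities proves the proposition. ∎

## 5 Discussion

The dimension factor in the guarantee for approximate Gaussian mixtures reflects a real effect. A perturbation of mass about $d^{-1/6}$ can change the score substantially at almost every point, and can make the sampler's trajectory singular. The output nevertheless withstands polynomially larger perturbations, up to about $d^{-1/12}$.

Three questions remain. First, the sharp exponent for trajectories lies in $[1/6,1/4]$, and we have not determined it. Second, we have no dimension-dependent lower bound for the output, so the exponent $1/12$ might be reducible to zero. Third, the last term in Theorem 2 grows with $T$ because Step 4 adds one-step errors, and we do not know whether this growth is necessary.

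## A Proof of technical lemmas

### A.1 Proof of Lemma 1

Write $\mathcal Z=\mathcal Z_a$, and let $\mathbb P$ have density $\mathcal Z$ with respect to $\mathbb Q$. Equivalently, draw $\sigma^0$ uniformly and give each angle the density $(1+a\sigma^0_e\cos y)/2\pi$. Below, $\mathbb E$ refers to $\mathbb P$.

Let $\langle\cdot\rangle$ denote the average over independent posterior samples $\sigma^1,\sigma^2$. By Bayes' rule, $\sigma^0,\sigma^1,\sigma^2$ are exchangeable. Put $S_{uv}=\sum_i\sigma_i^u\sigma_i^v$ and $S=S_{12}$. We also use the model on $m\le n$ spins with the same edge intensity, and define
$$\chi_m=\frac1m\mathbb E\langle S^2\rangle_m=\frac1m\sum_{i,j\le m}\mathbb E\langle\sigma_i\sigma_j\rangle_m^2\ge1 .$$

**The overlap is small.** Let $\widetilde S$ be a sum of $m$ independent signs. The Poisson product formula gives, for any function $\phi$,
$$\mathbb E_{\mathbb Q}[\mathcal Z^2\langle\phi(S)\rangle_m]=\mathbb E[\phi(\widetilde S)e^{b\widetilde S^2/2}].$$
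Sub-Gaussianity gives $\mathbb Ee^{\theta\widetilde S^2/(2n)}\le(1-\theta)^{-1/2}$ for $0\le\theta<1$. In particular, $\mathbb E_{\mathbb Q}\mathcal Z^2\le\sqrt R$.

Let $s_*^2=48Rn\log n$. By Cauchy–Schwarz and the choice $\theta=1-1/(2R)$,
$$\mathbb E\langle\mathbf 1_{|S|>s_*}\rangle_m\le\big(\mathbb E_{\mathbb Q}[\mathcal Z^2\langle\mathbf 1_{|S|>s_*}\rangle_m]\big)^{1/2}\le(2R)^{1/4}e^{-s_*^2/(8Rn)}\le n^{-5}.$$
Since $|S|\le n$, it follows that
$$\mathbb E\langle|S|^3\rangle_m\le2s_*m\chi_m,\qquad\mathbb E\langle S^4\rangle_m\le2s_*^2m\chi_m .\tag{14}$$

**Correlations accumulate.** Add spin $m+1$. For $j\le m$, estimate $\sigma^0_{m+1}\sigma^0_j$ by
$$U_j=\sum_ea\cos(y_e)\,\langle\sigma_{i(e)}\sigma_j\rangle_m ,$$
where $e$ runs over the new edges joining $m+1$ to some $i(e)\le m$. Each $i$ receives a $\mathrm{Poisson}(2b/a^2)$ number of these edges. Given $\sigma^0$, the variable $a\cos y_e$ has mean $a^2\sigma_e^0/2$ and second moment $a^2/2$.

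Thus, given $\sigma^0$ and the old data, $U_j$ has mean $b\sigma^0_{m+1}\sum_i\sigma_i^0\langle\sigma_i\sigma_j\rangle_m$ and variance $b\sum_i\langle\sigma_i\sigma_j\rangle_m^2$. Summing over $j$,
$$\sum_j\mathbb E[U_j\sigma^0_{m+1}\sigma_j^0]=bm\chi_m,\qquad\sum_j\mathbb EU_j^2=bm\chi_m+b^2\,\mathbb E\langle S_{01}S_{02}S_{12}\rangle_m .$$
The last expectation is at most $\mathbb E\langle|S|^3\rangle_m$, by Hölder's inequality and exchangeability. The posterior mean minimizes squared error, so
$$\mathbb E\langle\sigma_{m+1}\sigma_j\rangle_{m+1}^2\ge2\,\mathbb E[U_j\sigma^0_{m+1}\sigma^0_j]-\mathbb EU_j^2.$$
By symmetry, the left sides sum to $\chi_{m+1}-1$. Hence (14) gives
$$\chi_{m+1}\ge1+bm(1-2bs_*)\chi_m .$$
Our choice of $R$ ensures $2bs_*\le1/R$ and $R/n\le1/R$. So $\chi_{m+1}\ge1+(1-3/R)\chi_m$ for $n-R\le m<n$. Iterating yields $\chi_n\ge R/4$.

**The gradient is large.** Let $V=\nabla\log\mathcal Z$, and let $c_e$ be the posterior mean of $\sigma_e$ with edge $e$ removed. Then
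$$V_e=-\frac{a\,c_e\sin y_e}{1+a\,c_e\cos y_e},\qquad|V_e|\le|c_e|\le1 .$$
Given $\sigma^0$, the edges and their angles form a Poisson process whose intensity lies between $1/2$ and $3/2$ times the intensity under $\mathbb Q$. The Mecke formula therefore gives
$$\mathbb E\|V\|^2\ge\frac b9\sum_{i,j}\mathbb E\langle\sigma_i\sigma_j\rangle^2\gtrsim\chi_n\gtrsim R .$$

After two edges $e,e'$ are added to a configuration, we have $|c_e|\le2(|\langle\sigma_e\rangle|+|\langle\sigma_e\sigma_{e'}\rangle|)$, where the brackets refer to the original configuration. Consequently,
$$V_e^2V_{e'}^2\lesssim\langle\sigma_e\rangle^2\langle\sigma_{e'}\rangle^2+\langle\sigma_e\sigma_{e'}\rangle^2.$$
Summed over the locations of $e$ and $e'$, the right side equals $\langle S^2\rangle^2+\langle S^4\rangle$. The two-point Mecke formula and (14) give
$$\mathbb E\|V\|^4\lesssim\mathbb E\|V\|^2+n^{-2}\,\mathbb E\langle S^4\rangle\lesssim R\log n\cdot\mathbb E\|V\|^2 .$$
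By Hölder's inequality,
$$\mathbb E_{\mathbb Q}\|\nabla\mathcal Z\|=\mathbb E\|V\|\ge\frac{(\mathbb E\|V\|^2)^{3/2}}{(\mathbb E\|V\|^4)^{1/2}}\gtrsim\sqrt{R/\log n}.$$

**Choosing the threshold.** Since $\|V\|^2$ is at most the number of edges, Cauchy–Schwarz gives
$$\mathbb E_{\mathbb Q}\|\nabla\mathcal Z\|^{3/2}\le(\mathbb E_{\mathbb Q}\mathcal Z^2)^{1/2}(\mathbb E\|V\|^3)^{1/2}\lesssim n.$$
So values above $n^2$ contribute only $O(1)$ to $\mathbb E_{\mathbb Q}\|\nabla\mathcal Z\|$, and
$$\int_1^{n^2}\mathbb Q\{\|\nabla\mathcal Z\|>A\}\,dA\gtrsim\sqrt{R/\log n}.$$
Some $A$ in this range must satisfy $A\,\mathbb Q\{\|\nabla\mathcal Z\|>A\}\gtrsim\sqrt R/\log^{3/2}n\asymp\Gamma_n$. ∎

### A.2 Proof of Lemma 2

(i) Let $\phi_j$ be the density of $\mathcal N(m_j,s^2I_d)$, and draw $k'$ independently from the posterior of $k$. Then
$$\mathbb P\{k=i,k'=j\}=\int\frac{\pi_i\phi_i\,\pi_j\phi_j}{\sum_l\pi_l\phi_l}\le\int\sqrt{\pi_i\phi_i\,\pi_j\phi_j}=\sqrt{\pi_i\pi_j}\;e^{-\|m_i-m_j\|^2/(8s^2)} .$$
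Hence $\mathbb Ee^{\|m_k-m_{k'}\|^2/(8s^2)}\le K$, so $\mathbb E\|m_k-m_{k'}\|^4\lesssim s^4\log^2(2K)$. Jensen's inequality gives the claim.

(ii) This is a short version of the one-step estimate of Li, Cai and Wei (2025). Put $\theta=h\tau_t$ and define
$$\Psi(x)=x+\theta m(x),\qquad q'=\sum_k\pi_k\,\mathcal N((1+\theta)m_k,I_d).$$
The channel $y\mapsto\sqrt{\alpha_t}y+\sqrt{1-\alpha_t}\,G$ sends $\Psi_\#q_t$ to $q_t\mathsf K_t^q$ and sends $q'$ to $q_{t-1}$. It suffices to compare $\Psi_\#q_t$ with $q'$.

The Jacobian of $\Psi$ is $I_d+\theta J$, where $J=\operatorname{Cov}(m_k\mid X=x)\succeq0$. So $\Psi$ is a diffeomorphism. By Jensen's inequality,
$$\frac{q'(\Psi(x))}{q_t(x)}=\mathbb E\Big[e^{-\theta\langle x-m_k,\,m(x)-m_k\rangle-\theta^2\|m(x)-m_k\|^2/2}\,\Big|\,X=x\Big]\ge e^{-(\theta+\theta^2/2)\operatorname{tr}J}.$$
Also, $\log\det(I_d+\theta J)\ge\theta\operatorname{tr}J-\theta^2(\operatorname{tr}J)^2/2$. Therefore
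$$\mathsf{TV}(\Psi_\#q_t,q')=\mathbb E_q\Big(1-\frac{q'(\Psi)\det\nabla\Psi}{q_t}\Big)_+\le\frac{\theta^2}2\,\mathbb E_q\big[\operatorname{tr}J+(\operatorname{tr}J)^2\big].$$
Part (i) bounds this by $O(h^2\log^2(2K))$. ∎

### A.3 Proof of Lemma 3

Drop the index $i$, and let $\Phi(F)=\lambda F/(\lambda+F)$. Differentiation gives
$$\Delta\big(q_t\Phi(F)\big)=\frac{\lambda^2}{(\lambda+F)^2}\Delta r+\frac{\lambda F^2}{(\lambda+F)^2}\Delta q_t-\frac{2\lambda^2}{(\lambda+F)^3}\,q_t\|\nabla F\|^2 .$$
Integrate against smooth cutoffs increasing to $1$. The left side vanishes in the limit, because $q_t\Phi(F)\le r$ is integrable. It follows that
$$\frac1{4\lambda}\mathbb E_q[\|\nabla F\|^2;F\le\lambda]\le\int|\Delta r|+\int(F\wedge1)|\Delta q_t| .$$

Write $X_t=\sqrt{\bar\alpha_t}X_0+\sqrt{\tau_t}G$ and $\xi=\|G\|^2-d$. Then $\Delta q_t=\tau_t^{-1}q_t\,\mathbb E_q[\xi\mid X_t=\cdot\,]$, and likewise for $r$. So the first integral is at most $3\varepsilon\sqrt{2d}/\tau_t$. Since $\|\xi\|_{L^\ell}\lesssim\ell\sqrt d$, inequality (6) bounds the second by $O(\varepsilon\ell\sqrt d/\tau_t)$. ∎

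### A.4 Proof of Lemma 4

Let $Q$ denote convolution with $\mathcal N(0,I_d/4)$, so that $u=Q^4\psi$. Shifting this Gaussian by $z$ costs $2\|z\|^2$ in KL divergence. For bounded $g$, apply the Donsker–Varadhan inequality to $g^2/4$ and then Jensen's inequality. This gives
$$|Qg(y+z)|\le3\|z\|+2\sqrt{\log Q(e^{g^2/4})(y)} .\tag{15}$$

Take $g=\langle w,\nabla Q\psi\rangle$, noting that $\|\nabla Q\psi\|\le2/\sqrt{2\pi}<1$. Define
$$M_w(y)=\sup_z\big\{|Qg(y+z)|-3\|z\|\big\},\qquad U_w=Q^2M_w .$$
The function $M_w$ is $3$-Lipschitz and dominates $|Qg|$. Hence $|\langle w,\nabla u\rangle|=|Q^3g|\le U_w$. Set
$$\Xi(w)=U_w(0),\qquad\mathsf N_w(e)=\sup_{\|z\|\le D}|\langle\nabla U_w(z),e\rangle|\le3\|e\| .$$
The mean value theorem gives the claimed pointwise bound. All suprema may be taken over countable sets, so the construction is measurable in any parameters.

By (15) and Jensen's inequality, $e^{\Xi(w)^2/4}\le Q^3(e^{g^2/4})(0)$. We have $\mathbb Ee^{\langle G,\xi\rangle^2/4}\le\sqrt2$ whenever $\|\xi\|\le1$. Averaging over $w\sim\gamma$ therefore gives $\mathbb Ee^{\Xi(G)^2/4}\le\sqrt2$.

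Finally, apply (15) at $y=0$ to the function $\langle e,\nabla QM_w\rangle/3$, and average over $e\sim\gamma$. This yields
$$\mathbb E\mathsf N_w(G)\le9D+6\sqrt{\log\sqrt2}\le13D .\qquad∎$$

### A.5 Proof of Lemma 5

Let $\mathsf m=\mathbb E\mathsf N(G)$ and $\Phi(y)=\mathbb E\mathsf N(y+G)$. The function $\Phi$ is smooth and convex, and it satisfies
$$|\langle\nabla\Phi(y),e\rangle|\le\mathsf N(e),\qquad\langle\nabla\Phi(y),y\rangle\ge\Phi(y)-\Phi(0)\ge\mathsf N(y)-\mathsf m .$$
Stein's identity gives $\Delta\Phi(y)=\mathbb E\langle G,\nabla\mathsf N(y+G)\rangle\le\mathsf m$. Since $\nabla^2\Phi\succeq0$ and $\nabla v\succeq-I_d$, we obtain $\operatorname{div}(\nabla\Phi(v))\ge-\mathsf m$.

Gaussian integration by parts now yields
$$\mathbb E\langle\nabla(H\wedge\lambda),\nabla\Phi(v)\rangle\le\mathbb E[(H\wedge\lambda)(\mathsf N(G)+\mathsf m)].\tag{16}$$
The integrand on the left is almost everywhere at least
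$$H\,\mathbf 1_{H<\lambda}\big(\mathsf N(\nabla\log H)-\mathsf m-2\,\mathsf N(\nabla\log H-v)\big).$$
This expression is bounded below, and $(H\wedge\lambda)\nabla\Phi(v)$ is bounded. So (16) is justified by inserting compactly supported cutoffs and applying Fatou's lemma. Rearranging proves the lemma. ∎

## References

- Aghapour, A. and Bayraktar, E. (2026). Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV. arXiv:2605.07969.
- Chen, S., Chewi, S., Li, J., Li, Y., Salim, A. and Zhang, A. (2023). Sampling is as easy as learning the score. *ICLR*.
- Eldan, R. and Lee, J. R. (2018). Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.*
- Evans, W., Kenyon, C., Peres, Y. and Schulman, L. (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*
- Giapitzakis, G., Moitra, A., Risteski, A. and Rohatgi, D. (2026). Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617.
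- Gutiérrez, C. E. and Manfredi, J. (2026). A direct obstacle proof of a dimension-free weak-type (1,1) bound for the Gaussian Riesz transforms. arXiv:2610.26478.
- Ho, J., Jain, A. and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*
- Kleitman, D. (1970). On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. *Adv. Math.*
- Li, G., Cai, C. and Wei, Y. (2025). Dimension-free convergence of diffusion models for approximate Gaussian mixtures. arXiv:2504.05300.
- Li, G. and Yan, Y. (2024). $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. Preprint.
- Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*
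- Stein, E. M. (1961). On limits of sequences of operators. *Ann. of Math.*
- Viana, L. and Bray, A. J. (1985). Phase diagrams for dilute spin glasses. *J. Phys. C.*
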